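# The Price of Marginalization in Tensorial Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier handles missing features by marginalizing them, which is optimal under every missing-at-random mechanism if its model is correct. We ask what this costs in network size when only the predicted labels matter. For a single pattern of missing features, a Tensorial Mixture Model (TMM) can imitate a discriminative network of the same architecture with polynomial overhead. This fails when one model must serve several patterns. We give a distribution over $N$ bits for which a shallow discriminative network of polynomial size is optimal under all missing-at-random mechanisms. A TMM of any depth and pooling geometry needs $2^{\Omega(N)}$ channels to do the same, and $N^{\Omega(\log 1/\epsilon)}$ channels to come within a small constant $\epsilon$. The same phenomenon gives depth efficiency for labels: with high probability, a shallow TMM needs $\exp(N/\mathrm{polylog}\,N)$ channels to reproduce the decisions of a random deep one. Finally, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, no family of generative models with tractable inference closes the gap, even if at most one feature is missing.

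## 1 Introduction

Missing data supplies one of the strongest arguments for generative classification. A model of the joint distribution of instance and label can sum over the unobserved features, and if values are missing at random (MAR), the resulting prediction is optimal whatever the mechanism that removed them. Sharir, Tamari, Cohen and Shashua [1] designed Tensorial Mixture Models around this fact. A TMM is a Convolutional Arithmetic Circuit (ConvAC) whose weights are probabilities, and it computes any marginal in one forward pass.

The guarantee presumes that the network is large enough to represent the data distribution. A classifier, however, only has to output the right label. On complete data this is a much weaker demand, and a small model with badly wrong probabilities can classify perfectly. Moreover, a ConvAC can handle missing data without being generative, by treating "missing" as one more input symbol. This suggests a question. *If a small discriminative ConvAC is optimal under all MAR mechanisms, is some small TMM optimal as well?*

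We show that the answer is no. The obstacle is marginalization itself, and the non-negativity of the weights plays no part (sec. 2). A label predicted with a feature missing is the sign of a sum, so it constrains the relative *magnitudes* of the model's outputs on complete instances. These constraints can force the model to compute something far more complicated than its labels.

We draw three consequences in sec. 3. First, there is a simple distribution on which every TMM of polynomial size loses a constant amount of accuracy, while a shallow discriminative network loses none. Second, the depth efficiency theorem of [1], which concerns probabilities, has a counterpart for the labels of a random deep TMM. Third, under a standard complexity assumption, a superpolynomial gap persists for all generative models with tractable inference.

## 2 Generative and Discriminative ConvACs

### 2.1 Partial Instances and Regret

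An instance consists of $N$ features with values in $\{0,\ldots,M-1\}$, and has a label $y\in\{0,1\}$. A *partial instance* $c$ may also contain the wildcard $*$, and its *mask* records where. For a joint distribution $P$, let $P(c,y)$ be the sum of $P(x,y)$ over the completions $x$ of $c$. The marginalized Bayes predictor is given by the sign of the *margin*
$$D_P(c)=P(c,1)-P(c,0).$$
Every margin is *additive*: its value at $c$ is the sum of its values at the completions of $c$.

A classifier is a real score $g(c)$, with positive values standing for label 1. It *agrees with $P$ at $c$* if $g(c)D_P(c)>0$ or $D_P(c)=0$. Under a MAR mechanism $Q$, all completions of $c$ have the same probability $Q(c)$ of being shown as $c$. Hence the largest excess 0-1 loss of $g$ over the optimal predictor, counting its ties as mistakes, is
$$\mathrm{regret}_P(g)=\max_{Q\ \mathrm{MAR}}\ \sum_{c:\ g\text{ disagrees with }P\text{ at }c}Q(c)\,|D_P(c)|. \tag{1}$$
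Zero regret is the guarantee that [1] obtains for a correctly specified TMM.

### 2.2 One Architecture, Two Kinds of Classifiers

The pooling geometry of a ConvAC is a rooted tree whose leaves are the features. An internal node $v$ has $r_v$ channels. It receives a vector $\phi_u\in\mathbb R^{r_v}$ from each child $u$, forms their entrywise product $\psi_v$, and sends $\phi_v=W_v\psi_v$ to its parent. Leaf $i$ sends $\rho_i(c_i)$, read from a table with one vector for each value and one for $*$. The root has two outputs, whose difference is the score. The *width* is $\max_v r_v$, and the network is *shallow* if the root is its only internal node.

In a *discriminative* ConvAC all parameters are free. In a *TMM*, each coordinate of $\rho_i$ is a distribution over the values, $\rho_i(*)=\mathbf 1$, the rows of each $W_v$ lie in the simplex, and the outputs are multiplied by class priors. This is the model of [1] with categorical mixing components, where we have merged the representation layer with the first convolution. The score of a TMM is its margin.

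A TMM is thus restricted in two ways: its weights are probabilities, and the vector for $*$ is tied to the others. The first restriction costs little (see app. A).

**Claim 1.** *Let $g$ be the score of a ConvAC of width $r$ whose nodes have at most $q$ children. If*
$$\rho_i(*)=\sum\nolimits_a\rho_i(a)\quad\text{for all } i, \tag{2}$$
*then a positive multiple of $g$ is the margin of a TMM of width $(q+1)r$ over the same tree.*

Under one fixed mask, eq. 2 can be enforced by changing table entries that are never read. So for any single mask, including complete data, TMMs and discriminative ConvACs have the same power up to a factor $q+1$ in width. Likewise, if every feature has a value of probability at most $\epsilon/N$, we can enforce eq. 2 by changing the vectors of those values, which adds at most $\epsilon$ to the regret. A separation in regret must therefore involve several masks, and features with no rare values.

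## 3 The Cost of Classifying through Marginalization

### 3.1 Separating TMMs from Discriminative Networks

Take binary features. For a perfect matching $\mathcal M$ of the features, let $U_{\mathcal M}$ be the uniform distribution over strings in which matched features are equal. Given matchings $\mathcal M_1,\ldots,\mathcal M_s$, define
$$P_s(x,1)=\frac{2}{2s+1}\sum_{k=1}^sU_{\mathcal M_k}(x),\qquad P_s(x,0)=\frac{2^{-N}}{2s+1}.$$
For $P_1$ the matching is arbitrary. For $P_3$ we use three matchings whose union is an expander, and these exist for infinitely many $N$.

**Theorem 1.** *A shallow discriminative ConvAC of width $N^s+1$ has zero regret on $P_s$. On the other hand, there is a constant $\gamma>0$ such that the following holds for large $N$. Let $g$ be the margin of either*

*(i) a shallow TMM, with $P=P_1$ and $n=N/2$, or*

*(ii) a TMM over an arbitrary tree, with $P=P_3$ and $n=\lfloor\gamma N\rfloor$.*

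*If $\mathrm{regret}_P(g)=0$, the width of the TMM is at least $2^n$. If $\mathrm{regret}_P(g)\le 2^{-t-12}$ for an integer $1\le t\le n$, its width is at least $\sqrt{\binom nt/2}$.*

The proof is in app. B. Taking $t=\lfloor 2a\rfloor+1$ gives the following.

**Corollary 1.** *For every $a>0$ and large $N$, every TMM of width at most $N^a$ has regret greater than $2^{-2a-13}$ on $P_3$.*

The mechanism responsible has two stages. It reveals a fixed set of features and then, depending on their values, at most $t$ more.

The bound $2^{N/2}$ in case (i) is tight up to one channel, since $P_1$ is a shallow TMM of width $2^{N/2}+1$. It is also a deep TMM of width 3. By claim 1, a shallow TMM of polynomial width is optimal on $P_1$ for each mask separately. The exponential advantage of depth here is therefore created by missing data. Case (ii) similarly separates TMMs from general sum-product networks, which represent $P_3$ in size $O(N)$.

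### 3.2 Depth Efficiency for Labels

The exact bounds in theorem 1 come from a general principle, also proved in app. B.

**Lemma 1.** *If every row of a real matrix has a positive sum, and at most a fraction $\theta$ of the entries of each column are positive, then the rank is at least $1/\theta$.*

Let the rows be assignments to the observed features, and the columns assignments to the missing ones. The lemma says that if a shallow TMM of width $r$ gives label 1 to a set of instances sharing a mask, then a single constant imputation preserves that label on a fraction $1/r$ of them.

Typical deep TMMs violate this for all small $r$ (see app. C).

**Theorem 2.** *Fix $M\ge2$ and $r\ge3$. Consider a TMM over the complete binary tree with $N=2^L$ leaves, $r$ channels at every internal node, and uniform class priors. Draw each of its probability vectors independently and uniformly from its simplex. With probability $1-O(1/L)$ there are two masks such that any shallow TMM agreeing with it on all instances under these masks has width at least $\exp(N/L^C)$. The constants depend only on $M$ and $r$.*

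The theorem of [1] requires the shallow model to match all the probabilities of the deep one. Here its probabilities may be arbitrarily wrong.

Unlike that theorem, ours cannot hold almost everywhere. A generic naive Bayes model is a TMM over the same tree, and has no ties except when all features are missing. Nearby weights give the same labels, so on a set of positive measure a shallow TMM of width 2 suffices.

### 3.3 General Tractable Models

One might hope to avoid the cost by choosing a richer family of generative models. Say that a family has *tractable inference* if Boolean circuits of polynomial size compute rational numbers proportional to its joint probabilities. This covers all decomposable sum-product networks with rational weights and polynomial description length.

**Theorem 3.** *There is a family of distributions $P$ over binary features such that:*

*(i) shallow discriminative ConvACs of polynomial width have zero regret on $P$;*

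*(ii) if generative models with tractable inference agree with $P$ on all instances with at most one missing feature, then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

*Conversely, suppose $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Then every tie-free marginalized Bayes predictor over binary features that has polynomial-size circuits is matched, on these instances, by a model with tractable inference and marginalization.*

By the converse, the complexity assumption cannot be weakened. The proof is in app. D.

## 4 Related Works

Generative and discriminative classifiers of the same form were compared in terms of sample complexity by Ng and Jordan [2], and empirically under missing features in [1, 3]. The work closest to our question is that of Khosravi et al. [4]. They embed logistic regression in a naive Bayes model that agrees with it on complete data, and then marginalize. Claim 1 gives such an embedding for ConvACs at the level of labels, and theorem 1 shows that it cannot be extended efficiently to all masks. Their hardness results concern a given distribution, as do those of Broadrick et al. [5] on marginalization. Theorem 3 applies to every distribution that produces the right labels.

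Lower bounds for ConvACs and probabilistic circuits [1, 6, 7, 8] require the circuit to reproduce the values of a function, exactly or approximately. Decision functions on complete data have been studied for Bayesian networks [9, 10]. The standard tool for signs is Forster's theorem [11], which already gives hand-built deep networks, such as inner product modulo 2, whose labels are hard for shallow ones. A bound on the sign-rank of the labels applies to discriminative networks too, so it cannot yield theorem 1. We apply Forster's theorem to a different matrix, whose signs are forced by additivity. We know of no earlier size separation between generative and discriminative classifiers of one architecture under missing data, nor of a depth separation for the labels of random TMMs.

Several ingredients are borrowed. The link between width and matricization rank is from [6]. Lower bounds over all trees through balanced partitions are standard in knowledge compilation [12], as is the use of expanders for this purpose. Claim 1 combines polynomial interpolation with Turakainen's idea of shifting signed weights to make them stochastic [13]. Theorem 3 uses the familiar encoding of a space-bounded computation as a long path in a succinct graph [14].

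## 5 Summary

We asked whether marginalization is an economical way to classify optimally under missing data, and found that it can require exponentially more channels than treating "missing" as a symbol. Labels under different masks constrain the magnitudes of a generative model, and these magnitudes can be hard to represent even when the labels are easy.

Our results concern size, and do not address how a discriminative network would learn the optimal rule. Theorems 2 and 3 concern exact agreement, and only theorem 1 bounds the loss in accuracy. We do not know whether one fixed level of regret can force superpolynomial width, or whether corollary 1 holds when the mask must be independent of the data.

## A Proof for the Removal of Signed Weights

*Proof of claim 1.* We work on complete instances, from the leaves up. At each internal node $v$ we construct $(q+1)r_v$ TMM channels whose span contains the coordinates of $\psi_v$.

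Fix a coordinate $\alpha$ and a child $u$ of $v$. By induction $\phi_{u,\alpha}=\sum_\beta b_\beta p_\beta$, where the $p_\beta$ are the distributions constructed at $u$, or the point masses if $u$ is a leaf. For large $t$, the function $\sum_\beta(b_\beta+t)p_\beta$ is a positive multiple of a mixture of the $p_\beta$. The product of these functions over the children of $v$ is therefore a multiple of a valid TMM channel. It is also a polynomial in $t$ of degree at most $q$, equal to $\psi_{v,\alpha}$ at $t=0$. By interpolation, the channels for $q+1$ large values of $t$ span $\psi_{v,\alpha}$.

At the root, write $g=\sum_\beta(b_\beta+t)p_\beta-\sum_\beta t\,p_\beta$ with $t$ large. After a common normalization, the two sums are the joint probabilities of the two classes. By eq. 2 the score $g$ is additive, so the identity extends to partial instances. ∎

## B Proof for the Separation from Discriminative Networks

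We rely on the following facts.

- **Matricization.** Let $I$ be the set of leaves below some of the children of a node $v$. The score depends on $c_I$ only through the product of the vectors sent by those children, and does so linearly. Hence the matrix $g(c_I,c_{I^c})$ has rank at most $r_v$. In a shallow network, every $I$ is of this form.
- **Balanced sets.** Every tree has such a set with $N/3\le|I|\le2N/3$. Take the lowest node with more than $2N/3$ leaves. Use a child with at least $N/3$ leaves if there is one, and otherwise add children until $N/3$ is reached.
- **Centerpoints [15].** For any finite multiset in a real affine space of dimension $d$, there is a point $p$ such that every closed half-space containing $p$ contains at least a fraction $1/(d+1)$ of the multiset.
- **Forster's theorem [11].** A real matrix with the same signs as $\Sigma\in\{\pm1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|\Sigma\|_2$, where $\|\cdot\|_2$ is the spectral norm.
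- **Expanders (e.g. [16]).** There is a constant $\eta>0$ and an infinite family of simple 3-regular bipartite graphs in which every vertex set $I$ has at least $\eta\min(|I|,|I^c|)$ outgoing edges. By König's theorem, each graph splits into three perfect matchings. These define $P_3$.

*Proof of lemma 1.* Let $R$ be the rank. Write the entries as $\langle u_x,v_z\rangle$ with vectors in $\mathbb R^R$, and put $v=\sum_zv_z$. After rescaling the rows by positive numbers, all $u_x$ lie in the affine space $\{u:\langle u,v\rangle=1\}$, which has dimension $R-1$. Let $p$ be their centerpoint. Since $\langle p,v\rangle=1$, some $z$ has $\langle p,v_z\rangle>0$. The set $\{u:\langle u,v_z\rangle\ge\langle p,v_z\rangle\}$ is either a closed half-space containing $p$ or the whole affine space. So at least a fraction $1/R$ of column $z$ is positive. ∎

For the approximate bound we need a second lemma. Write $(x,z_J)$ for the partial instance in which $x$ is observed and $z$ is observed only on $J$.

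**Lemma 2.** *Let $g$ be an additive function of two blocks of $n$ binary features. Suppose that for at least half of all $x\in\{0,1\}^n$, for every $J$ with $|J|\le t$ and every $z_J$, the value $g(x,z_J)$ is positive if $z_J=x_J$ and negative otherwise. Then the matrix $g(x,z)$ has rank at least $\sqrt{\binom nt/2}$.*

*Proof.* Keep only the rows $x$ that satisfy the hypothesis. For $|S|=t$ let $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$, and define
$$F(x,S)=\sum\nolimits_z g(x,z)\chi_S(z)=\sum\nolimits_{z_S}g(x,z_S)\chi_S(z_S).$$
The rank of $F$ is at most that of $g$. Since $g(x,z_S)<0$ whenever $z_S\ne x_S$,
$$\chi_S(x)F(x,S)\ \ge\ g(x,x_S)+\sum\nolimits_{z_S\neq x_S}g(x,z_S)\ =\ g(x,z_\emptyset)\ >\ 0 .$$
So $F$ has the signs of the matrix $\chi_S(x)$. Taken over all $2^n$ rows, that matrix has orthogonal columns of length $2^{n/2}$, so any submatrix has spectral norm at most $2^{n/2}$. Forster's theorem gives rank at least $\sqrt{2^{n-1}\binom nt}\big/2^{n/2}$. ∎

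*Proof of theorem 1.* Let $V_k(c)$ count the pairs of $\mathcal M_k$ whose two features are observed and unequal. If $c$ has $m$ observed features, then $U_{\mathcal M_k}(c)\ge2^{-m}$ when $V_k(c)=0$, and $U_{\mathcal M_k}(c)=0$ otherwise. Hence $D_{P_s}$ has the sign of
$$\tfrac12-V_1(c)\cdots V_s(c).$$
Each $V_k$ is a sum of $N$ terms of the form $1[c_i=0]\,1[c_j=1]$. Expanding gives $N^s+1$ products of univariate functions, which is a shallow ConvAC of that width.

For the lower bounds, we exhibit two blocks $x,z$ of $n$ features on opposite sides of a matricization. In case (i), let $(x_j,z_j)$ be the pairs of the matching. Then
$$D_P(x,z_J)=\tfrac13\,2^{-n}\big(2\cdot 1[z_J=x_J]-2^{-|J|}\big).$$

In case (ii), take a balanced set $I$ for the tree of the TMM. One matching, say $\mathcal M_1$, has at least $\eta N/9$ pairs with exactly one end in $I$. Choose an edge of $\mathcal M_2$ and an edge of $\mathcal M_3$ whose four ends lie in four different pairs of $\mathcal M_1$. This is possible for $N>8$ because the graph is simple.

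Fix the eight features of those pairs so that they are equal within each pair and unequal along both chosen edges. Set $\gamma=\eta/10$, and let $(x_j,z_j)$ be $n$ other crossing pairs of $\mathcal M_1$, with $x_j\in I$. Leave all remaining features missing. Suppressing the fixed and missing features from the notation,
$$D_P(x,z_J)=\tfrac17\,2^{-n}\big(2^{-3}\cdot1[z_J=x_J]-2^{-8-|J|}\big).$$

In both cases the width is at least the rank of $g(x,z)$. Moreover, $D_P(x,z_J)$ is positive exactly when $z_J=x_J$, and $|D_P(x,z_J)|\ge2^{-n-|J|-11}$.

If the regret is zero, $g$ agrees with $P$ everywhere, since every constant mask is MAR. The matrix $g(x,z)$ then has positive row sums and one positive entry in each column. Lemma 1 gives rank $2^n$.

Now suppose the regret is at most $2^{-t-12}$. Call $x$ *bad* if $g$ disagrees with $P$ at some $(x,z_J)$ with $|J|\le t$, and let $J(x)$ be such a set. For other $x$ put $J(x)=\emptyset$. Consider the mechanism that reveals $x$ and $z_{J(x)}$, together with the eight extra features in case (ii). It is MAR, because the mask depends only on features that are always observed. By eq. 1, the regret is at least $2^{-t-11}$ times the fraction of bad $x$. That fraction is therefore at most $1/2$, and lemma 2 applies. ∎

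## C Proof for the Depth Efficiency of Labels

We find many sibling pairs of features whose effects on the log-odds are comparable and nearly additive, and then apply lemma 1. Throughout, $L$ is large and $C$ denotes constants that depend only on $M$ and $r$. We use the following notation and facts.

- For a vector $\xi$, let $\|\xi\|=\max_\alpha\xi_\alpha-\min_\alpha\xi_\alpha$. For a stochastic matrix $G$, the induced seminorm $\|G\|\le1$ is half the largest $\ell^1$ distance between two rows.
- A *cherry* is a parent of two leaves. For an internal node $u$ below or equal to $v$, let $G_{vu}=W_v\cdots W_{\mathrm{parent}(u)}$, with $G_{vv}$ the identity. Let $\zeta=(1,0,\ldots,0)$, and for a cherry $j$ put $\xi_{vj}=G_{vj}\zeta$.
- Let $\lambda_v=\log\phi_v$ entrywise. It vanishes if all leaves below $v$ are missing. The margin has the sign of $\Delta\lambda_{\rm root}$, where $\Delta$ is the class-1 coordinate minus the class-0 coordinate.
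- If $u$ has children $u',u''$ and $\mu=\lambda_{u'}+\lambda_{u''}$, then $\lambda_u=\log(W_ue^\mu)$. Hoeffding's lemma [17] and Jensen's inequality place each coordinate of $\lambda_u-W_u\mu$ in $[0,\|\mu\|^2/8]$, so
$$\|\lambda_u-W_u\mu\|\le\|\mu\|^2/8. \tag{3}$$

*Proof of theorem 2.*

**Candidate cherries.** Set $\kappa=L^{-7}$, and consider the following parameters for a cherry $j$ with features $x_j,z_j$. At both leaves, channel 1 is the point mass at 0, channel 2 is uniform over the nonzero values, and every other channel is the average of these two. Each row of $W_j$ is $(0.4,0.4,0.2,0,\ldots,0)$, except that $0.9\kappa\,(1,1,-2,0,\ldots,0)$ is added to the first row.

For observed $x_j$, define
$$\sigma_j=\begin{cases}0& z_j=*,\\ 1& x_j,z_j\text{ are both zero or both nonzero},\\ -9&\text{otherwise.}\end{cases}$$
In these three cases $\phi_j$ is a positive multiple of $\mathbf 1$, of $\mathbf 1+\kappa\zeta$ and of $\mathbf 1-9\kappa\zeta$, respectively. Its entries are bounded below by a constant.

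Call $j$ a *candidate* if its parameters are entrywise within $\kappa^2$ of the above. A candidate satisfies
$$\|\lambda_j-\kappa\sigma_j\zeta\|\le C\kappa^2. \tag{4}$$
Cherries are candidates independently, each with probability at least $\kappa^C$. So with probability $1-O(1/L)$ there are at least $N/L^C$ candidates. We condition on the parameters of all cherries and leaves, which are independent of the higher matrices.

**Good candidates.** For $u$ strictly above $j$, let $u^-$ be the child of $u$ on the path to $j$. Call a candidate $j$ *good* if:

(a) $\|G_{vu}\|\,\|\xi_{u^-j}\|\le L^3\|\xi_{vj}\|$ whenever $u$ is strictly above $j$ and $v$ is above or equal to $u$;

(b) $\sum_k\|\xi_{vk}\|\le L^2$ for every $v$ above or equal to $j$, where $k$ ranges over the cherries in the subtree of $v$.

For (a), note that $\xi_{vj}=GW_u\xi$, where $G=G_{vu}$ and $\xi=\xi_{u^-j}$ are independent of $W_u$. Some difference $d$ of two rows of $G$ has an entry with $|d_\beta|\ge2\|G\|/r$. Writing $w_\alpha$ for the rows of $W_u$, we have
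$$\|GW_u\xi\|\ge\Big|\sum\nolimits_\alpha d_\alpha\langle w_\alpha,\xi\rangle\Big|.$$
The variable $\langle w_\beta,\xi\rangle$ has density at most $C/\|\xi\|$, being a linear form with range of length $\|\xi\|$ on a fixed simplex. Conditioning on the other rows shows that each inequality in (a) fails with probability at most $C/L^3$. There are at most $L^2$ of them.

For (b), let $\mathrm{var}(\xi)$ be the empirical variance of the entries of $\xi$. For $w$ uniform on the simplex, $\langle w,\xi\rangle$ has variance $\mathrm{var}(\xi)/(r+1)$. The entries of $W\xi$ are i.i.d. and $r\ge3$, so $\mathbb E\,\mathrm{var}(W\xi)\le\mathrm{var}(\xi)/4$. If $v$ is $h$ levels above the cherries, it follows that $\mathbb E\|\xi_{vk}\|\le C2^{-h}$. The sum in (b) has $2^h$ terms, so it exceeds $L^2$ with probability at most $C/L^2$. There are at most $L$ nodes $v$ to consider.

Thus each candidate is good with probability $1-O(1/L)$. By Markov's inequality, with probability $1-O(1/L)$ at least half of them are good. We assume this from now on.

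Put $b_j=\Delta\xi_{{\rm root},j}$, so that $|b_j|=\|\xi_{{\rm root},j}\|$. Applying (a) with $u=v$ along the path gives $L^{-3L}\le|b_j|\le1$ for good $j$. This range meets $O(L\log L)$ dyadic intervals. Hence there are $b>0$ and a set $\mathcal J$ of $2n\ge N/L^C$ good candidates whose $b_j$ share a sign and satisfy $|b_j|\in[b,2b]$. Exchanging the names of the classes if necessary, we take the sign to be positive.

**Linearization.** Consider any partial instance in which $x_j$ is observed for all $j\in\mathcal J$, and all features outside these cherries are missing. Let $S_v=\sum_j\|\xi_{vj}\|$, where here and below $j$ ranges over the members of $\mathcal J$ in the subtree of $v$. By (b), $S_v\le L^2$ for all $v$. We claim that
$$\Big\|\lambda_v-\kappa\sum\nolimits_j\sigma_j\xi_{vj}\Big\|\le\kappa S_v/10. \tag{5}$$

For cherries this follows from eq. 4. Let $v$ be higher, and suppose the claim holds strictly below $v$. Define local errors $\epsilon_j=\lambda_j-\kappa\sigma_j\zeta$ for $j\in\mathcal J$, and $\epsilon_k=0$ for other cherries $k$. For a higher node $u$ in the subtree of $v$, define $\epsilon_u=\lambda_u-W_u(\lambda_{u'}+\lambda_{u''})$.

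The induction hypothesis gives $\|\lambda_{u'}+\lambda_{u''}\|\le10\kappa(S_{u'}+S_{u''})$. By eq. 3,
$$\|\epsilon_u\|\le25\kappa^2L^2(S_{u'}+S_{u''})=25\kappa^2L^2\sum_{j\text{ below }u}\|\xi_{u^-j}\|.$$
The vector on the left of eq. 5 equals $\sum_uG_{vu}\epsilon_u$, summed over the internal nodes in the subtree of $v$. By (a), the nodes above the cherries contribute at most $25\kappa^2L^2\cdot L^3\cdot L\cdot S_v$.

For a cherry $j\in\mathcal J$ with parent $u$, we have $\|G_{vj}\|\le\|G_{vu}\|\le L^3\|\xi_{vj}\|$, again by (a). So the cherries contribute at most $C\kappa^2L^3S_v$. The total is at most $C\kappa^2L^6S_v=(C/L)\,\kappa S_v$, which proves eq. 5. At the root we obtain
$$\sum\nolimits_{j\in\mathcal J}b_j(\sigma_j-0.1)\ \le\ \Delta\lambda_{\rm root}/\kappa\ \le\ \sum\nolimits_{j\in\mathcal J}b_j(\sigma_j+0.1). \tag{6}$$

**The two masks.** In $n$ of the cherries of $\mathcal J$, fix $x_j=z_j=0$, so that $\sigma_j=1$. In the other $n$, let $x\in\{0,1\}^n$ index rows and $z\in\{0,\ldots,M-1\}^n$ index columns. The two masks differ in whether $z$ is observed.

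If $z$ is missing, the lower bound in eq. 6 is at least $0.9nb-0.2nb>0$ for every $x$.

If $z$ is fixed and $x$ is uniform, the $n$ remaining $\sigma_j$ are independent and uniform on $\{1,-9\}$. The upper bound in eq. 6 then has mean at most $2.2nb-3.9nb=-1.7nb$, and each of its random terms ranges over an interval of length at most $20b$. By Hoeffding's inequality, it is non-negative with probability at most $e^{-n/70}$.

A shallow TMM that agrees with these labels therefore has a margin matrix $g(x,z)$ with positive row sums, in which at most a fraction $e^{-n/70}$ of each column is positive. By lemma 1, its width is at least $e^{n/70}\ge\exp(N/L^C)$. ∎

## D Proof for the Hardness of General Tractable Models

We first show that labels can force a generative model to sort an acyclic graph. A *word* is an element of a product $A_1\times\cdots\times A_m$ of finite alphabets. We identify it with its one-hot encoding, a string of $N=\sum_i|A_i|$ bits and Hamming weight $m$.

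If two words $u,v$ differ in one letter, let $c_{uv}$ be $v$ with a wildcard at the position where $u$ has 1 and $v$ has 0. Its completions are $v$ and the bitwise disjunction $u\vee v$, and it determines the ordered pair $(u,v)$.

**Lemma 3.** *Consider a directed acyclic graph on the words in which every arc changes one letter. Let $h$ give label 0 to all words and to $c_{uv}$ for all arcs $u\to v$, and label 1 to all other partial instances. Then $h$ is the marginalized Bayes predictor of some distribution, with no ties. Any additive $g$ that has the signs of $h$ when at most one feature is missing satisfies $g(v)<g(u)$ on every arc $u\to v$.*

*Proof.* Let $\tau$ number the words by positive integers that increase along arcs. Put $D(v)=-2\tau(v)$ for each word, and $D(u\vee v)=2\tau(u)+1$ for each arc $u\to v$. On every other string, let $D$ equal a constant $\Lambda>\sum_v2\tau(v)$. Extend $D$ additively. Its signs are correct on complete instances.

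An instance with two or more wildcards has completions of at least three different weights. One of them has value $\Lambda$, so the sum is positive. An instance with one wildcard can have a non-positive sum only if its completions are a word and a string $u\vee v$ that comes from an arc $u\to v$. That word is $u$ or $v$, and the sums are $D(c_{vu})=1$ and $D(c_{uv})\le-1$. So $D$ has the signs of $h$ everywhere. Its positive and negative parts on complete instances, after normalization, define the two classes.

For the second statement, acyclicity implies that $c_{vu}$ has label 1 when $u\to v$ is an arc. Hence $g(v)+g(u\vee v)<0<g(u)+g(u\vee v)$. ∎

*Proof of theorem 3.*

**The graph.** Let $f$ be the indicator function of a $\mathsf{PSPACE}$-complete language. Take a machine for $f$ whose configurations on input $\omega$ have $p=\mathrm{poly}(|\omega|)$ bits, and which stays in a halting configuration from step $2^p-1$ onward.

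A *state* consists of an input $\omega$, a bit $b$, a $p$-bit counter, a configuration and a stop bit. Let $s_b(\omega)$ be the state with counter 0, the initial configuration for $\omega$, and the stop bit off. The successor of a state that has not stopped is defined as follows:

- If the counter is below $2^p-1$, increment it and advance the configuration.
- Otherwise, if the output bit of the configuration differs from $b$, reset to $s_{1-b}(\omega)$.
- Otherwise, stop.

On malformed configurations, any fixed efficient rule for advancing will do. The run from $s_b(\omega)$ reaches $s_{1-b}(\omega)$ exactly when $f(\omega)\ne b$. A cycle would have to contain a reset, and hence pass through both $s_0(\omega)$ and $s_1(\omega)$. This would give $f(\omega)\notin\{0,1\}$, so there are no cycles.

Implement the successor map by a program of $\ell=\mathrm{poly}(|\omega|)$ instructions, each of which overwrites one memory bit with a function of at most two. The memory holds the state and scratch bits. The scratch bits are written before they are read, and are cleared at the end.

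A word consists of the memory bits and one control letter in $\{1,\ldots,\ell\}\times\{\bot,0,1\}$. The arcs are as follows:

- Control $(i,\bot)$ changes to $(i,a)$, where $a$ is the value computed by instruction $i$. There is no arc if $i=1$ and the stop bit is on.
- With control $(i,a)$, the target bit of instruction $i$ changes to $a$ if it differs from $a$. Otherwise the control changes to $(i+1,\bot)$, cyclically.

Each arc changes one letter. A cycle would pass through control $(1,\bot)$ and give a cycle of states, so the graph is acyclic. Let $h$ and $P$ be given by lemma 3.

**Part (i).** An instance has label 1 exactly when at least one of the following holds:

- the block of some letter has no entry equal to 1;
- two entries of one block equal 1;
- two entries are wildcards;
- an entry is a wildcard, and the change of letter that it indicates is not an arc.

When the first three conditions fail, the last is determined by the position of the wildcard, the letter of its block, the control letter and at most three further memory bits. So $h$ is a disjunction of polynomially many conjunctions of conditions on single entries. The number of satisfied conjunctions, minus $1/2$, is the score of a shallow ConvAC of polynomial width.

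**Part (ii).** Let $v_b$ be the word with state $s_b(\omega)$, cleared scratch bits and control $(1,\bot)$. There is a path from $v_0$ to $v_1$ if $f(\omega)=1$, and from $v_1$ to $v_0$ otherwise. By lemma 3, the margin $g$ of any model as in (ii) satisfies $g(v_1)<g(v_0)$ exactly when $f(\omega)=1$. Four evaluations of its joint probabilities therefore compute $f$, which gives $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

**The converse.** Let $h$ be a tie-free marginalized Bayes predictor of a distribution $P$, given by a circuit. Suppose two complete instances $x,x'$ differ in one bit and have different labels. Draw an arc $x\to x'$ if the label with that bit missing is $h(x')$. Then $|D_P|$ increases along arcs, so the graph is acyclic.

Let $d(x)\le2^N$ be the number of vertices on a longest path ending at $x$. Give weight $d(x)$ to $(x,h(x))$ and weight 0 to $(x,1-h(x))$. This model has the labels of $h$ on complete instances. When one feature is missing and the two completions have different labels, it agrees with $h$ because $d$ increases along arcs. When they have the same label, it agrees by additivity.

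By Savitch's theorem, $d$ is computable in polynomial space from the circuit for $h$. So are all marginal weights, which are integers of $O(N)$ bits. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, they have circuits of polynomial size. ∎
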